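# Testable implications of heterogeneous beliefs in dynamic mean-variance reinsurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which dynamic reinsurance strategies can be explained by a disagreement about the claim distribution. We use the mean-variance Cramér–Lundberg model of Guo, Han and Wang, with incentive compatible contracts and an arbitrary belief of the reinsurer. At a single date, every contract is optimal for some belief. Across dates, two restrictions hold for all beliefs: the ceded share of each loss layer decreases, and the discounted retained loss decreases in stop-loss order. Our main result is the converse. The strategies obeying these restrictions are exactly the limits of equilibrium strategies as the belief and the risk aversion $\gamma$ vary. Finitely many observed indemnities can be matched exactly, apart from boundary cases. For a class of claim distributions containing the exponential ones, the approximation error has exact order $\sqrt\gamma$. For fixed $\gamma$, we give an exact test and find all beliefs that generate a given strategy.

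## 1 Introduction

### 1.1 Background

When an insurer and a reinsurer agree on the claim distribution and use the expected value premium principle, the time-consistent mean-variance contract is excess-of-loss (Li, Li and Young, 2017). Guo, Han and Wang (2025), henceforth GHW, let the two parties disagree and impose incentive compatibility. Their equilibrium contracts may have many layers, which are retained, shared or ceded. Under piecewise regularity assumptions on the likelihood ratio, they reduce the contract at each date to finitely many parameters and show that it is continuous in time. They also observe in special cases that the insurer retains more as maturity approaches.

### 1.2 Research Motivation and Problem Statement

A belief is an unobserved infinite-dimensional parameter. In static models, unrestricted beliefs can justify essentially any contract, an observation going back to Marshall (1992). In the GHW model, however, one belief must account for the contracts at all dates. We therefore ask which paths of contracts the model can produce. Can a layer be dropped and later bought back? How quickly can cover be withdrawn? Is there a complete list of such restrictions?

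### 1.3 Literature Review

Work on heterogeneous beliefs under incentive compatibility takes the beliefs as given and solves for the contract. Examples are Chi and Zhuang (2020) for expected utility, Chen, Jiang and Zhang (2023) for static mean-variance preferences, Meng et al. (2022) for dynamic exponential utility, and Han, Lin and Wang (2026) for expectiles. Han and Li (2026) construct optimal static contracts under monotone mean-variance preferences and concave distortion premiums. Our starting point, Lemma 1, is the first-order condition of GHW. It rests on the marginal indemnity method of Assa (2015) and Zhuang et al. (2016).

Our question is modeled on the characterization of excess demand functions (Debreu, 1974) and on revealed preference theory (Afriat, 1967). Related inverse problems are studied by He and Huang (1994) for portfolio policies, and by Wang, Wang and Zitikis (2022), who recover risk measures from efficient static contracts. We know of no earlier characterization of the contract paths generated by heterogeneous beliefs. Two standard ideas enter our proofs: the maximum principle, and the approximation of relaxed controls by rapidly switching ones (Warga, 1972).

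### 1.4 Main Contributions

We first prove two restrictions that hold for every belief, including beliefs singular to the insurer's (Theorem 1). They strengthen the continuity theorem of GHW to a sharp Lipschitz estimate, with no assumption on the likelihood ratio.

We then show that the two restrictions describe the whole closure of the set of equilibrium strategies (Theorem 2), and we find the exact rate of approximation (Theorem 3). These results treat risk aversion as unobserved. When it is known, Theorem 4 gives a necessary and sufficient test.

### 1.5 Organization of the Paper

Section 2 sets up the problem, and Section 3 states the main results. Section 4 treats special contracts and beliefs, Section 5 gives a numerical illustration, and Section 6 concludes. Proofs are in the appendix.

## 2 Formulation of problem

Fix a horizon $T>0$ and an interest rate $r>0$. Claims arrive according to a Poisson process of unit intensity and are independent copies of $Y\geq0$. Under the insurer's belief $\mathbb P$, the claim has distribution function $F$ and survival function $S$. The words "increasing" and "decreasing" are used in the weak sense.

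**Assumption 1.** $\mathbb E[Y^2]<\infty$, and $F$ is strictly increasing on $\mathbb R_+$.

This assumption, also made in Theorems 2 and 3 of GHW, is in force throughout. Atoms are allowed.

A claim $y$ at time $t$ is split into an indemnity $I_t(y)$ and a retention $R_t(y)=y-I_t(y)$. Incentive compatibility requires $I_t$, or equivalently $R_t$, to lie in
$$\mathcal C=\{g:\mathbb R_+\to\mathbb R_+\mid g(0)=0,\ 0\le g(y)-g(x)\le y-x\text{ for }x\le y\}.$$
A *strategy* is a deterministic family $\mathbf R=(R_t)_{t\in[0,T]}$ in $\mathcal C$. Primes denote derivatives in the claim size, so $I_t'(s)$ is the ceded share of the layer at $s$.

The reinsurer has a loading $\theta\ge0$ and a belief $\mathbb Q$, under which $Y$ may have any law on $\mathbb R_+$ with finite mean. Her premium rate is
$$(1+\theta)\mathbb E^{\mathbb Q}[I_t(Y)]=\int_0^\infty\pi(s)I_t'(s)\,ds,\qquad \pi(s)=(1+\theta)\mathbb Q(Y>s).$$
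We call $\pi$ the *price curve*. As $(\mathbb Q,\theta)$ varies, $\pi$ ranges over the set $\Pi$ of decreasing, right-continuous, integrable functions from $\mathbb R_+$ to $\mathbb R_+$.

The insurer collects premiums at rate $c$ and earns interest on his surplus $X$. Let $\gamma>0$ be his risk aversion and put $k_t=\gamma e^{r(T-t)}$. For a measurable strategy,
$$\mathbb E_{t,x}[X(T)]-\frac\gamma2\mathrm{Var}_{t,x}[X(T)]=e^{r(T-t)}x+\int_t^Te^{r(T-u)}\big(c-H(u,R_u)\big)\,du,$$
where
$$H(t,g)=\int_0^\infty\pi(1-g')\,ds+\mathbb E\Big[g(Y)+\frac{k_t}2g(Y)^2\Big].\tag{1}$$
By the Arzelà–Ascoli theorem and strict convexity, $H(t,\cdot)$ has a unique minimizer in $\mathcal C$. This is Proposition 1 of GHW, whose proof uses only a finite mean under $\mathbb Q$. These minimizers form the time-consistent strategy that GHW obtain from the extended HJB system.

**Definition 1.** The *equilibrium strategy generated by* $\pi$ is the strategy for which $R_t$ minimizes $H(t,\cdot)$ over $\mathcal C$ for every $t$. For fixed $\mathbb P$, $r$ and $T$, let $\mathcal E_\gamma$ be the set of equilibrium strategies generated by the curves $\pi\in\Pi$, and let $\mathcal E=\bigcup_{\gamma>0}\mathcal E_\gamma$.

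We write $\|g\|=\mathbb E[g(Y)^2]^{1/2}$ and use the distance
$$\rho(\mathbf R,\widetilde{\mathbf R})=\sup_{t\in[0,T]}\|R_t-\widetilde R_t\|.$$
The set $\mathcal C$ is compact under locally uniform convergence, and $\|\cdot\|$ defines a continuous metric on it. Hence convergence in $\rho$ is the same as locally uniform convergence on $[0,T]\times\mathbb R_+$.

**Problem 1.** Describe $\mathcal E_\gamma$ and the closure of $\mathcal E$.

## 3 Equilibrium strategies under arbitrary beliefs

### 3.1 Two restrictions

For a function $g$ and a strategy $\mathbf R$, put
$$\mathcal Tg(s)=\mathbb E[g(Y);Y>s],\qquad M_t=S+k_t\mathcal TR_t .$$
Thus $M_t(s)$ is what the insurer would pay, at the margin, to cede the layer at $s$.

**Lemma 1.** *A curve $\pi\in\Pi$ generates $\mathbf R$ if and only if, for every $t$,*
$$R_t'=1\ \text{ a.e. on }\{M_t<\pi\},\qquad R_t'=0\ \text{ a.e. on }\{M_t>\pi\}.\tag{2}$$
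*If $\pi$ and $\widetilde\pi$ generate $\mathbf R$ and $\widetilde{\mathbf R}$, then*
$$\gamma\,\rho(\mathbf R,\widetilde{\mathbf R})^2\le\int_0^\infty|\pi-\widetilde\pi|\,ds.\tag{3}$$

In particular, any $g\in\mathcal C$ is the equilibrium retention at a given date $t$ for $\pi=S+k_t\mathcal Tg$. Every restriction must therefore involve at least two dates.

**Definition 2.** Let $\mathcal K$ be the set of strategies such that, for all $0\le t<u\le T$:

- **(K1)** $R_t'\le R_u'$ almost everywhere;
- **(K2)** $e^{-ru}\mathcal TR_u\le e^{-rt}\mathcal TR_t$ on $\mathbb R_+$.

Condition (K1) says that cover on a layer, once given up, is never bought back. Condition (K2) is equivalent to
$$e^{-ru}R_u(Y)\le_{\rm sl}e^{-rt}R_t(Y),$$
where $\le_{\rm sl}$ is the stop-loss order under $\mathbb P$. The equivalence follows from two identities, valid for $g\in\mathcal C$ and $a,s\geq 0$:
$$\mathbb E[(g(Y)-a)_+]=\sup_{s\ge0}\{\mathcal Tg(s)-aS(s)\},\qquad \mathcal Tg(s)=\min_{a\ge0}\{\mathbb E[(g(Y)-a)_+]+aS(s)\}.$$

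**Theorem 1.** *Every equilibrium strategy belongs to $\mathcal K$.*

A lattice argument in the style of Topkis (1978) gives the weaker inequality $R_t\le R_u$. It does not apply to the derivatives, because retaining one layer makes cover on every other layer more valuable. Theorem 1 shows that this effect never causes a repurchase.

**Corollary 1.** *The set $\mathcal K$ is convex and compact. For $\mathbf R\in\mathcal K$, $t<u$ and $y\ge0$,*
$$0\le R_u(y)-R_t(y)\le\big(e^{r(u-t)}-1\big)\,\mathbb E[R_t(Y)\mid Y>y].\tag{4}$$

The upper bound is attained under homogeneous beliefs. There $R_t(y)=y\wedge(\theta/k_t)$, and equality holds for $y\ge\theta/k_u$.

### 3.2 Completeness of the restrictions

Define
$$\varepsilon(\gamma)=\sup_{\mathbf R\in\mathcal K}\ \inf_{\widehat{\mathbf R}\in\mathcal E_\gamma}\rho(\mathbf R,\widehat{\mathbf R}).$$
By Theorem 1, this is the Hausdorff distance between $\mathcal E_\gamma$ and $\mathcal K$. The following is our main result.

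**Theorem 2.**

*(i) As $\gamma\downarrow0$, the sets $\mathcal E_\gamma$ increase and $\varepsilon(\gamma)\to0$. Consequently,*
$$\overline{\mathcal E}=\mathcal K.$$

*(ii) Fix points $(t_i,y_i)\in[0,T]\times\mathbb R_+$, $i=1,\dots,n$, and let $O(\mathbf R)=(R_{t_i}(y_i))_{i\le n}$. Every point in the relative interior of $O(\mathcal K)$ belongs to $O(\mathcal E_\gamma)$ for all sufficiently small $\gamma$.*

Thus finitely many observations reject the model if they fall outside the compact convex set $O(\mathcal K)$. If they fall in its relative interior, some equilibrium reproduces them exactly.

The proof constructs the belief. We divide the claim sizes into cells of length $\delta$ and replace partial cover of a cell by full cover of part of it. By (K1), each layer then has one date at which its cover ends. We price the layer at its value to the insurer on that date. By (K2), he wants the layer before that date and not afterwards. It remains to make these prices decreasing in the claim size, so that they come from a belief, and to bound the resulting error.

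**Remark 1.** The constructed belief satisfies $\mathbb Q(Y>j\delta)=\mathbb P(Y>j\delta)$ for all integers $j\geq0$, with $\theta=0$. Disagreement within arbitrarily short cells therefore suffices for (i). Moreover, by (3), any $L^1$-dense family of price curves gives the same closure. One such family comes from finite mixtures of the laws $\mathbb P(\,\cdot\mid a<Y\le b)$, whose likelihood ratios are step functions.

**Theorem 3.** *Suppose that $Y$ has a locally bounded density $f$ on $\mathbb R_+$, with $f\ge\kappa S$ for some $\kappa>0$. There are constants $c_1,c_2>0$, depending only on $\mathbb P$, $r$ and $T$, such that*
$$c_1\sqrt\gamma\le\varepsilon(\gamma)\le c_2\sqrt\gamma,\qquad0<\gamma\le1.$$

If the insurer's belief is also unobserved, only (K1) remains.

**Corollary 2.** *Let $0\le t_1<\dots<t_n\le T$ and $g_1,\dots,g_n\in\mathcal C$. Allow $\mathbb P$, $\pi$ and $\gamma$ to vary. Then $(g_1,\dots,g_n)$ is a locally uniform limit of equilibrium retentions $(R_{t_1},\dots,R_{t_n})$ if and only if $g_1'\le\dots\le g_n'$ almost everywhere.*

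### 3.3 Known risk aversion

Fix $\gamma$ and a strategy $\mathbf R$. With $\sup\emptyset=0$ and $\inf\emptyset=\infty$, define
$$\pi_-(y)=\sup\{M_t(z):t\in[0,T],\ z>y,\ R_t(z)>R_t(y)\},$$
$$\pi_+(y)=\inf\{M_u(x):u\in[0,T],\ 0\le x<y,\ I_u(y)>I_u(x)\}.$$

**Theorem 4.** *A curve $\pi\in\Pi$ generates $\mathbf R$ if and only if $\pi_-\le\pi\le\pi_+$. Moreover, $\mathbf R\in\mathcal E_\gamma$ if and only if, for all $t,u\in[0,T]$ and $0\le x<y<z$,*
$$I_u(y)>I_u(x)\ \text{ and }\ R_t(z)>R_t(y)\quad\Longrightarrow\quad M_t(z)\le M_u(x).\tag{5}$$

In words, a layer that the insurer retains at one date cannot be worth more to him than a lower layer that he cedes at any date.

## 4 Special forms of contracts and beliefs

We first apply the results to three familiar families.

**Proposition 1.** *Fix $\gamma>0$.*

*(i) Let $R_t(y)=y\wedge d_t$ with $d_t\in[0,\infty)$. Then $\mathbf R\in\mathcal K$ if and only if $d_t$ is increasing and $e^{-rt}d_t$ is decreasing. In that case $\mathbf R\in\mathcal E_\gamma$.*

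*(ii) Let $R_t(y)=a_ty$ with $a_t\in(0,1)$. Then $\mathbf R\in\mathcal K$ if and only if $a_t$ is increasing and $e^{-rt}a_t$ is decreasing. Further, $\mathbf R\in\mathcal E_\gamma$ if and only if $e^{-rt}a_t$ is constant.*

*(iii) Every time-independent strategy $R_t\equiv R$ lies in $\mathcal K$. If $F$ is continuous on $(0,\infty)$, it lies in $\mathcal E_\gamma$ if and only if $R(y)=y\wedge d$ for some $d\in[0,\infty]$.*

So, for continuous claims, excess-of-loss is the only contract that some belief makes the insurer keep unchanged. Parts (ii) and (iii) also show that the closure in Theorem 2 is needed.

Next consider increasing likelihood ratios, which correspond to concave distortion premiums. Let $\mathrm{Proj}$ be the projection onto $\mathcal C$ in the norm $\|\cdot\|$.

**Proposition 2.**

*(i) Given $R_0\in\mathcal C$, the strategy $\overline R_t=\mathrm{Proj}(e^{rt}R_0)$ belongs to every $\mathcal E_\gamma$. Each $\mathbf R\in\mathcal K$ starting from $R_0$ satisfies $R_t(Y)\le_{\rm sl}\overline R_t(Y)$ for all $t$.*

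*(ii) Suppose that $\mathbb Q\ll\mathbb P$ has a continuous increasing likelihood ratio $\mathrm{LR}$ with $(1+\theta)\mathrm{LR}(0)\ge1$. Then its equilibrium strategy satisfies $R_t=\mathrm{Proj}(e^{rt}R_0)$ for all $t$.*

Under the conditions of (ii), the initial contract determines all later ones, without knowledge of $\mathbb Q$, $\theta$ or $\gamma$.

## 5 Numerical illustration

Let $Y$ be exponential with mean $\mu$ under $\mathbb P$. Consider the limited cover $I_t(y)=y\wedge d_t$, where $d\in C^1[0,T]$ and $d_t>0$ for $t<T$. A dot denotes the time derivative.

**Proposition 3.** *This strategy belongs to $\mathcal K$ if and only if $0\le-\dot d_t\le r\mu$ for all $t$. It belongs to $\mathcal E_\gamma$ if and only if*
$$r\mu\,\frac{k_t\mu}{1+k_t\mu}\le-\dot d_t\le r\mu\qquad\text{for all }t.$$

Whatever the reinsurer believes, the total fall $d_0-d_T$ of the limit thus lies between $\mu\ln\frac{1+k_0\mu}{1+k_T\mu}$ and $r\mu T$. For $\mu=0.5$, $r=0.1$ and $T=10$, the bounds are as follows.

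| $\gamma$ | 10 | 1 | 0.1 | 0.01 |
|---|---|---|---|---|
| Smallest fall | 0.444 | 0.226 | 0.039 | 0.004 |
| Largest fall | 0.5 | 0.5 | 0.5 | 0.5 |

As $\gamma\downarrow0$, the range expands toward the interval $[0,0.5]$ allowed by $\mathcal K$. Case (ii) in Section 5 of GHW uses these parameters with $\gamma=0.1$, and their formula gives a fall of $0.079$. Their Case (iii) has an increasing likelihood ratio with $(1+\theta)\mathrm{LR}(0)=1.0125$. By Proposition 2, that multi-layer strategy is determined by its initial contract.

## 6 Conclusion

Belief heterogeneity can explain any single contract, but it cannot explain every path of contracts. Our findings are: (1) cover is withdrawn layer by layer, while the retained loss grows no faster than interest in stop-loss order; (2) up to closure, nothing else is implied when risk aversion is unobserved; (3) when risk aversion is known, (5) is an exact test. These results concern the deterministic equilibrium with beliefs that stay fixed. They do not cover learning from claims or surplus-dependent risk aversion.

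## Appendix

Integrals without limits are over $\mathbb R_+$ with respect to Lebesgue measure, and $\chi$ denotes an indicator. If $\|h\|<\infty$ and $g$ is Lipschitz with $g(0)=0$, Fubini's theorem gives
$$\int(\mathcal Th)\,g'=\mathbb E[h(Y)g(Y)].\tag{6}$$

**Proof of Lemma 1.** The functional (1) is convex. Computing its directional derivative with (6), we see that $R_t$ minimizes it if and only if
$$\int(M_t-\pi)(g'-R_t')\ge0\qquad\text{for all }g\in\mathcal C.\tag{7}$$
Since $g'$ can be any measurable function with values in $[0,1]$, (7) is equivalent to (2).

Now apply (7) to $R_t$ with $g=\widetilde R_t$, and to $\widetilde R_t$ with $g=R_t$. Adding and using (6),
$$k_t\|R_t-\widetilde R_t\|^2\le\int(\pi-\widetilde\pi)(R_t'-\widetilde R_t')\le\int|\pi-\widetilde\pi|.$$
As $k_t\ge\gamma$, (3) follows. ∎

The next lemma is the maximum principle that we need.

**Lemma 2.** *Let $h$ be continuous on $\mathbb R_+$, with $\mathbb E|h(Y)|<\infty$ and $h(0)\le0$. If $h$ is decreasing on every interval on which $\mathcal Th>0$, then $\mathcal Th\le0$ everywhere.*

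*Proof.* We first claim that $h(x)>0$ implies $\mathbb E[h(Y);Y\ge x]\le0$. Suppose not, and let $a$ be the largest point of $[0,x]$ with $h(a)\le0$. Then $a<x$, and for $s\in(a,x)$,
$$\mathcal Th(s)\ge\mathbb E[h(Y);Y\ge x]>0.$$
So $h$ decreases on $(a,x)$. This gives $h(x)\le h(a)\le0$, a contradiction.

Now fix $s\ge0$. If the open set $\{x>s:h(x)>0\}$ is empty, then $\mathcal Th(s)\le0$. Otherwise let $a$ be its infimum, and choose points $x_n>a$ in it with $x_n\downarrow a$. By the claim,
$$\mathcal Th(a)=\lim_n\mathbb E[h(Y);Y\ge x_n]\le0.$$
Since $h\le0$ on $(s,a]$, we get $\mathcal Th(s)\le\mathcal Th(a)\le0$. ∎

**Proof of Theorem 1.** Let $\pi$ generate $\mathbf R$, and fix $t<u$, so that $k_u<k_t$. Put
$$h=k_uR_u-k_tR_t,\qquad D=\mathcal Th=M_u-M_t.$$
Where $D>0$, either $M_u>\pi$ or $M_t<\pi$. By (2), almost everywhere on this set we have $R_u'=0$ or $R_t'=1$. In both cases $h'\le0$. Since $h$ is Lipschitz and $h(0)=0$, Lemma 2 gives $D\le0$, which is (K2).

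Where $D<0$, either $M_u<\pi$ or $M_t>\pi$. Thus $R_u'=1$ or $R_t'=0$ almost everywhere on this set, and $R_t'\le R_u'$ there.

It remains to consider $Z=\{D=0\}$. For all but countably many $s\in Z$, there are $s_n\in Z$ with $s_n>s$ and $s_n\to s$. Then $\mathbb E[h(Y);s<Y\le s_n]=0$. Each interval $(s,s_n]$ has positive probability and $h$ is continuous, so $h(s)=0$. A Lipschitz function has zero derivative almost everywhere on its zero set. Hence $k_uR_u'=k_tR_t'$ almost everywhere on $Z$, which again gives $R_t'\le R_u'$. This proves (K1). ∎

**Proof of Corollary 1.** By (K1), $\Delta=R_u-R_t$ is nonnegative and increasing. With (K2), this gives
$$\Delta(y)S(y)\le\mathcal T\Delta(y)\le(e^{r(u-t)}-1)\mathcal TR_t(y),$$
which is (4). Conditions (K1) and (K2) are preserved by convex combinations and by limits. By (4), $\mathcal K$ is equicontinuous on each $[0,T]\times[0,N]$, so it is compact by the Arzelà–Ascoli theorem. ∎

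**Proof of Theorem 2.** Let $\lambda\in(0,1)$. Replacing $(\gamma,\pi)$ by $(\lambda\gamma,(1-\lambda)S+\lambda\pi)$ multiplies $M_t-\pi$ by $\lambda$. By Lemma 1, $\mathcal E_\gamma\subset\mathcal E_{\lambda\gamma}$. The rest of the proof has four steps.

*Step 1: the price curve.* Fix $\gamma,\delta>0$ and $\mathbf R\in\mathcal K$. Call the intervals $[j\delta,(j+1)\delta)$ cells, and write $\underline s=\delta\lfloor s/\delta\rfloor$. Define
$$A_t=\{s\ge0:s-\underline s<R_t(\underline s+\delta)-R_t(\underline s)\},\qquad\tau(s)=\inf\{t\in[0,T]:s\in A_t\},$$
with $\inf\emptyset=\infty$. By (K1), the sets $A_t$ increase with $t$. Each $A_t$ meets each cell in an initial segment, so $\tau$ is increasing on each cell.

Put $M_\infty=S$. By (K2), $M_t(s)$ decreases in $t\in[0,T]\cup\{\infty\}$. It also decreases in $s$. Set
$$\pi(s)=\min\{S(\underline s),\,M_{\tau(s)}(s)\}.\tag{8}$$
This function decreases on each cell, and
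$$S(s)\le\pi(s)\le S(\underline s).\tag{9}$$
It is therefore decreasing on $\mathbb R_+$ and integrable. Passing to its right-continuous version changes only countably many values and preserves (9). Thus $\pi\in\Pi$. In fact, $\pi$ is a survival function that agrees with $S$ at the multiples of $\delta$.

Let $\widehat{\mathbf R}=\Psi(\mathbf R)\in\mathcal E_\gamma$ be the strategy generated by $\pi$, and put $\widehat M_t=S+k_t\mathcal T\widehat R_t$.

*Step 2: the error.* Define
$$B=\{s:S(\underline s)-S(s)<k_0\mathbb E[Y;Y>s]\},\qquad b(y)=\int_0^y\chi_B .$$
Neither depends on $\mathbf R$. For $s\notin B$,
$$M_{\tau(s)}(s)\le S(s)+k_0\mathbb E[Y;Y>s]\le S(\underline s).$$
Hence $\pi(s)=M_{\tau(s)}(s)$ for almost every $s\notin B$. We have $\tau\le t$ on $A_t$ and $\tau\ge t$ off $A_t$. So, almost everywhere outside $B$,
$$\pi\ge M_t\ \text{ on }A_t,\qquad\pi\le M_t\ \text{ off }A_t.$$

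Define $G_t\in\mathcal C$ by $G_t'=\chi_{A_t}$ outside $B$ and $G_t'=\chi_{\{M_t<\pi\}}$ on $B$. Then $(M_t-\pi)(\widehat R_t'-G_t')\ge0$ almost everywhere. On the other hand, (7) gives $\int(\widehat M_t-\pi)(G_t'-\widehat R_t')\ge0$. Integrating the first inequality, adding the second and using (6), we obtain
$$\mathbb E\big[(\widehat R_t-R_t)(Y)\,(G_t-\widehat R_t)(Y)\big]\ge0.$$
By the Cauchy–Schwarz inequality, $\|\widehat R_t-R_t\|\le\|G_t-R_t\|$.

The function $y\mapsto\int_0^y\chi_{A_t}$ belongs to $\mathcal C$ and agrees with $R_t$ at the multiples of $\delta$. It therefore differs from $R_t$ by at most $\delta$. It differs from $G_t$ by at most $b$. Hence
$$\rho(\Psi(\mathbf R),\mathbf R)\le\delta+\|b\|\qquad\text{for all }\mathbf R\in\mathcal K.\tag{10}$$

Keep $\delta$ fixed and let $\gamma\downarrow0$. Since $S$ is strictly decreasing, $B$ decreases to the set of multiples of $\delta$. As $b(y)\le y$, dominated convergence gives $\|b\|\to0$. Thus $\limsup_{\gamma\downarrow0}\varepsilon(\gamma)\le\delta$ for every $\delta>0$. Together with Theorem 1 and the closedness of $\mathcal K$, this proves (i).

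*Step 3: $\Psi$ is continuous for fixed $\gamma$ and $\delta$.* Let $\mathbf R^m\to\mathbf R$ in $\mathcal K$, and mark the associated objects by $m$. The increment of $R^m_t$ over a given cell converges uniformly in $t$. So if $\eta>0$ and $s\pm\eta$ lie in the same cell, then for large $m$,
$$\tau(s-\eta)\le\tau^m(s)\le\tau(s+\eta).$$
Since $\tau$ is monotone on cells, $\tau^m(s)\to\tau(s)$ in $[0,T]\cup\{\infty\}$ for all but countably many $s$.

Also $|M_t^m-M_t|\le k_0\rho(\mathbf R^m,\mathbf R)$, and $M_t(s)$ is continuous in $t$ by (4) and dominated convergence. By (8), $\pi^m\to\pi$ almost everywhere. By (9), the convergence holds in $L^1$. Now (3) gives $\Psi(\mathbf R^m)\to\Psi(\mathbf R)$.

*Step 4: exact matching.* Let $L$ be the affine hull of $O(\mathcal K)$, and let $v$ be a relative interior point of $O(\mathcal K)$. Choose a simplex in $O(\mathcal K)$ containing a ball $W=\{w\in L:|w-v|\le\eta\}$ with $\eta>0$. Select preimages of its vertices in $\mathcal K$ and extend affinely. This gives a continuous map $\sigma:W\to\mathcal K$ with $O(\sigma(w))=w$.

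By (10), we can fix $\delta$ so that, for all sufficiently small $\gamma$,
$$|O(\Psi(\mathbf R))-O(\mathbf R)|\le\eta\qquad\text{for all }\mathbf R\in\mathcal K.$$
By Theorem 1, $O\circ\Psi$ takes values in $L$. Therefore
$$w\mapsto v+w-O(\Psi(\sigma(w)))$$
maps $W$ continuously into itself. Brouwer's theorem provides a fixed point $w$, and then $O(\Psi(\sigma(w)))=v$. ∎

**Proof of Theorem 3.** *Upper bound.* From $f\ge\kappa S$ we get $S(y)\le e^{-\kappa y}$ and
$$S(\underline s)-S(s)\ge\kappa(s-\underline s)S(s),\qquad\mathbb E[Y;Y>s]\le(s+1/\kappa)S(s).$$
Thus $s\in B$ implies $s-\underline s<k_0(s+1/\kappa)/\kappa$. Summing over the cells that meet $[0,y]$,
$$b(y)\le(1+y/\delta)\,k_0(y+1/\kappa)/\kappa.$$
Take $\delta=\sqrt\gamma$. Since $k_0=\gamma e^{rT}$ and $\mathbb E[Y^4]<\infty$, (10) gives $\varepsilon(\gamma)\le c_2\sqrt\gamma$.

*Lower bound.* The constant quota share $y\mapsto y/2$ belongs to $\mathcal K$. Let $\pi$ generate a strategy $\mathbf R\in\mathcal E_\gamma$ at distance $\xi$ from it. We show that $\xi\ge c_1\sqrt\gamma$.

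Choose constants with $0<f_-\le f\le f_+$ on $[0,1]$, and put
$$\eta=\tfrac14(e^{rT}-1)\mathbb E[Y;Y>1].$$
Since $\gamma\le1$, we may assume $(e^{rT}+1)\xi\le\eta$, as otherwise there is nothing to prove. For $s\in[0,1]$,
$$M_0(s)-M_T(s)\ge\gamma\Big(\tfrac12(e^{rT}-1)\mathbb E[Y;Y>s]-(e^{rT}+1)\xi\Big)\ge\gamma\eta.$$
Also, $M_T$ is Lipschitz on $[0,1]$ with constant $2f_+$.

Let $U=\{s\in[0,1]:\pi(s)\le M_T(s)\}$ and $V=\{s\in[0,1]:\pi(s)\ge M_0(s)\}$. If $x\in U$, $z\in V$ and $x\le z$, then
$$M_T(z)+\gamma\eta\le M_0(z)\le\pi(z)\le\pi(x)\le M_T(x).$$
Hence
$$z-x\ge\ell:=\frac{\gamma\eta}{2f_+}.\tag{11}$$
For such a pair, put $z_*=\inf(V\cap[x,z])$. By (11), the interval $(z_*-\ell,z_*)$ lies in $[x,z]$ and misses $U$. It misses $V$ by the definition of $z_*$. By (2), $R_T'=1$ and $R_0'=0$ almost everywhere on it. The function $\Delta=R_T-R_0$ is increasing by Theorem 1, so
$$\Delta(z)-\Delta(x)\ge\ell.\tag{12}$$
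Monotonicity also gives $\Delta(1)\sqrt{S(1)}\le\|\Delta\|\le2\xi$.

Divide $[0,1]$ into $n=\lceil\gamma^{-1/2}\rceil$ equal blocks. If the left half of a block misses $U$, then $R_T(y)-y/2$ has slope $1/2$ on that half. If the right half misses $V$, then $R_0(y)-y/2$ has slope $-1/2$ on that half. On an interval of length $1/(2n)$, the square of an affine function with slope $\pm1/2$ has integral at least $1/(384n^3)$. So each of these two cases occurs in at most $384n^3\xi^2/f_-$ blocks.

In every other block, $\Delta$ increases by at least $\ell$, by (12). Counting the blocks,
$$n\le\frac{768\,n^3\xi^2}{f_-}+\frac{2\xi}{\ell\sqrt{S(1)}}.$$
Since $\gamma^{-1/2}\le n\le2\gamma^{-1/2}$, it follows that $1\le C(\xi^2/\gamma+\xi/\sqrt\gamma)$, where $C$ depends only on $\mathbb P$, $r$ and $T$. Hence $\xi\ge c_1\sqrt\gamma$. ∎

**Proof of Corollary 2.** Necessity follows from Theorem 1, because (K1) is preserved by limits.

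For sufficiency, fix $N>0$. On $[0,N]$, define $R_t$ by interpolating the $g_i$ linearly in time, keeping it constant before $t_1$ and after $t_n$. Extend each $R_t$ with slope one beyond $N$. Then (K1) holds and $R_t(y)\ge(y-N)_+$. Also $0\le\partial_tR_t(y)\le\Lambda$ away from the dates $t_i$, for a constant $\Lambda$.

Let $Y$ be exponential with a mean $\mu$ so large that $r\mu e^{-N/\mu}\ge\Lambda$. Then
$$r\,\mathbb E[R_t(Y)\mid Y>s]\ge r\,\mathbb E[(Y-N)_+]\ge\Lambda .$$
Hence $\partial_t(e^{-rt}\mathcal TR_t(s))\le0$, and (K2) holds. Apply Theorem 2(i), and then let $N\to\infty$. ∎

**Proof of Theorem 4.** Suppose that $\pi$ generates $\mathbf R$. If $z>y$ and $R_t(z)>R_t(y)$, then (2) gives a point $s\in(y,z)$ with $\pi(s)\ge M_t(s)$. Both functions decrease, so $\pi(y)\ge M_t(z)$. Likewise, if $x<y$ and $I_u(y)>I_u(x)$, some $s\in(x,y)$ has $\pi(s)\le M_u(s)$, so $\pi(y)\le M_u(x)$. Thus $\pi_-\le\pi\le\pi_+$.

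Conversely, assume these bounds. If $R_t'(y)>0$, then $R_t(z)>R_t(y)$ for all $z>y$, so $\pi(y)\ge M_t(y+)=M_t(y)$. If $y>0$ and $R_t'(y)<1$, then $I_t(x)<I_t(y)$ for all $x<y$, so $\pi(y)\le M_t(y-)$. The last value equals $M_t(y)$ outside a countable set. This proves (2).

Condition (5) says precisely that $\pi_-\le\pi_+$. It therefore remains to check that $\pi_-\in\Pi$. A pair $(t,z)$ allowed in the supremum at $y$ is allowed at all smaller points and at all slightly larger ones. So $\pi_-$ is decreasing and right-continuous. Finally, $\pi_-(y)\le S(y)+k_0\mathbb E[Y;Y>y]$, and the right side has integral $\mathbb E[Y]+k_0\mathbb E[Y^2]<\infty$. ∎

**Proof of Proposition 1.** (i) Condition (K1) says that $d_t$ increases. Evaluating (K2) at $s\ge d_u$ shows that $e^{-rt}d_t$ must decrease. Conversely, this makes $e^{-rt}(y\wedge d_t)$ decrease in $t$ for each $y$, which gives (K2). The hypotheses in (5) imply $d_u<y<d_t$, and hence $u<t$. Then (K2) yields $M_t(z)\le M_t(x)\le M_u(x)$.

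(ii) The description of $\mathcal K$ is immediate. By (2), $\pi$ generates $\mathbf R$ exactly when $M_t=\pi$ almost everywhere for every $t$. Such a $\pi$ exists exactly when $k_ta_t$ is constant.

(iii) Membership of $\mathcal K$ is immediate. If $R(y)=y\wedge d$, the hypotheses in (5) never hold together, so $\mathbf R\in\mathcal E_\gamma$.

Otherwise there is $y_1$ with $I(y_1)>0$ and $R'(y_1)>0$. Let $y>0$ be the smallest point with $I(y)=I(y_1)$. Then $I(x)<I(y)$ for all $x<y$. Also $R(z)>R(y)$ for all $z>y$, since either $y=y_1$ or $R$ has slope one on $[y,y_1]$. Taking $t=0$, $u=T$, $x\uparrow y$ and $z\downarrow y$ in (5) would give $M_0(y)\le M_T(y)$. But $M_0(y)-M_T(y)=(k_0-k_T)\mathcal TR(y)>0$. ∎

**Proof of Proposition 2.** (i) Take the price curve $M_0=S+k_0\mathcal TR_0$. By (6), $H(t,g)$ then equals $\frac{k_t}2\|g-e^{rt}R_0\|^2$ plus a constant. So $M_0$ generates $\overline{\mathbf R}$.

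Let $\mathbf R\in\mathcal K$ start from $R_0$. Put $h=R_t-\overline R_t$ and $\overline M_t=S+k_t\mathcal T\overline R_t$. Where $\mathcal Th>0$, (K2) gives $\overline M_t<M_t\le M_0$. By (2), $\overline R_t'=1$, and hence $h'\le0$, almost everywhere on this set. Lemma 2 gives $\mathcal TR_t\le\mathcal T\overline R_t$, which is the stated order.

(ii) Put $h=1+k_0R_0-(1+\theta)\mathrm{LR}$. Then $h(0)\le0$ and $\mathcal Th=M_0-\pi$. On an interval where $\mathcal Th>0$, the function $R_0$ is constant by (2), so $h$ decreases. Lemma 2 and Theorem 1 give $M_t\le M_0\le\pi$.

Thus $\{M_t>M_0\}$ is empty, and $R_t'=1$ almost everywhere on $\{M_t<M_0\}\subset\{M_t<\pi\}$. By Lemma 1, $M_0$ also generates $\mathbf R$. Hence $\mathbf R=\overline{\mathbf R}$. ∎

**Proof of Proposition 3.** Here $R_t(y)=(y-d_t)_+$, so (K1) means $\dot d_t\le0$. Direct calculation gives
$$\mathcal TR_t(s)=\big(\mu+(s-d_t)_+\big)e^{-(s\vee d_t)/\mu},\qquad\partial_t\ln\mathcal TR_t(s)=\frac{-\dot d_t}{\mu+(s-d_t)_+}.$$
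So (K2) means $-\dot d_t\le r\mu$.

Now let $\mathbf R\in\mathcal K$. The hypotheses in (5) say that $x<d_u$ and $z>d_t$. For $t\ge u$, the conclusion follows from (K2). For $t<u$ with $d_u>0$, the most restrictive choice is $x\uparrow d_u$ and $z\downarrow d_t$. Hence (5) holds exactly when
$$M_t(d_t)=(1+k_t\mu)e^{-d_t/\mu}$$
is increasing in $t$. Differentiating its logarithm gives the stated lower bound on $-\dot d_t$. ∎
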